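# Learning Unions and Boolean Functions of Polyhedra with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Vempala showed that a polyhedron in $\mathbb R^n$ with $\mathrm{poly}(n)$ facets and margin $1/\mathrm{po}\mathrm{ly}(n)$ is PAC learnable in time $2^{\tilde O(\sqrt n)}$. We show that the target need not be convex. Every Boolean function of $r$ such polyhedra is learnable, under any distribution, in time $2^{\tilde O(\sqrt n)}$ when $r$ is constant, and in time $2^{\tilde O(r^4n^{2/3})}$ for all $r$. The first bound matches the Statistical Query lower bound up to logarithmic factors in the exponent. The second is subexponential for a polynomial number of polyhedra. Both algorithms tolerate Massart noise.

## 1 Introduction

A polyhedron describes one convex piece of space. Many natural regions have several pieces, or have holes, and are described by a few polyhedra with many facets each. We study the learnability of such regions. The target is
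$$f(x)=g\big(\mathbf 1[x\in P_1],\dots,\mathbf 1[x\in P_r]\big),$$
where each $P_j\subseteq\mathbb R^n$ is an unknown intersection of at most $k$ halfspaces, and $g:\{0,1\}^r\to\{\pm1\}$ is unknown and arbitrary. The distribution is also arbitrary, except that it has margin $\rho$ with respect to each polyhedron (Definition 2.2).

One can view $f$ as a function of $rk$ halfspaces, but general algorithms for that class pay heavily for the number of halfspaces. Those based on rational approximation [KOS04, KS08] are exponential in it. Alman, Patel and Servedio [APS26] need no margin and take time $2^{\sqrt n(\log n)^{O(rk)}}$. Lu [Lu26] sharpened this to $2^{O(\sqrt n)}$ for an intersection of two halfspaces. On the Boolean cube, Esfandiari and Hajiaghayi [EH27] obtain agnostic learners with slightly subexponential running time for compositions of halfspaces, including intersections and unions of $o(n^2/(\log\log n)^2)$ of them.

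For $r=1$, Patel and Vempala [PV26] found that the number of facets hardly matters. They learn one polyhedron in time $2^{O(\sqrt{n\log(1/\rho)\log k})}\cdot\mathrm{poly}(k,1/\varepsilon,1/\rho)$. Their weak hypothesis is a halfspace that contains all the positive examples and excludes some negative ones. For a union of two polyhedra no such halfspace need exist, since every negative point may lie in the convex hull of the positive ones. To our knowledge, no algorithm with running time $2^{n^{1-\Omega(1)}}$ was known for $r=2$, $k=\mathrm{poly}(n)$ and $\rho=1/\mathrm{poly}(n)$.

**Lower bounds.** One polyhedron already requires $2^{\tilde\Omega(\sqrt n)}$ time in the Statistical Query (SQ) model [KS07], and similar bounds hold for all algorithms under lattice assumptions [Tie24]. Some limit on $r$ is also needed, because a parity of $n$ bits is a union of at most $n$ slabs. More generally, functions of $r\le n$ polyhedra have SQ complexity $2^{\Omega(\sqrt{rn})}$ (Appendix A).

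**Our work.** We ask whether the logarithmic price for facets in [PV26] depends on the convexity of the target, and show that it does not. Our weak learner never looks at labels. It reweights the examples at random, and with subexponentially small probability it reaches a distribution that lies almost entirely inside or almost entirely outside each polyhedron.

### 1.1 Results

**Theorem 1.1.** *Boolean functions of $r$ polyhedra, each with at most $k$ facets and margin $\rho$, can be $(\varepsilon,\delta)$-PAC learned in time*
$$\exp\!\Big(\sqrt n\cdot\big(r\log(nk/\rho)\big)^{O(r^2)}\Big)\cdot\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big).$$

For constant $r$, $k=\mathrm{poly}(n)$ and $\rho=1/\mathrm{poly}(n)$, this matches the lower bounds for a single polyhedron. As in [APS26], the exponent grows exponentially with the number of objects being combined. Our second result makes this growth polynomial.

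**Theorem 1.2.** *The same class can be $(\varepsilon,\delta)$-PAC learned in time*
$$\exp\!\Big(r^4n^{2/3}\cdot\mathrm{polylog}(nkr/\rho)\Big)\cdot\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big).$$

Halfspaces with $\mathrm{poly}(n)$ integer weights have margin $1/\mathrm{poly}(n)$ on the Boolean cube, which gives the following.

**Corollary 1.3.** *Consider polynomial-size depth-three circuits with an arbitrary top gate of fan-in $r$, a middle layer of AND gates, and a bottom layer of threshold gates with polynomially bounded integer weights. These are distribution-free learnable in time $2^{\tilde O(\sqrt n)}$ for constant $r$, and in time $2^{n^{1-\Omega(1)}}$ for $r\le n^{1/12-\Omega(1)}$.*

The weak learner of [PV26] relies on subexponentially many positive examples all being labeled correctly. Ours does not, so it can handle noise.

**Theorem 1.4.** *Under Massart noise of rate at most $\eta<1/2$, misclassification error $\eta+\varepsilon$ can be achieved within either time bound above, with $\rho$ replaced by $\rho\varepsilon$.*

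Unlike [APS26], we need a margin, and for $r=1$ our logarithmic factors are worse than those of [PV26]. We leave open whether time $2^{\mathrm{poly}(r)\cdot\tilde O(\sqrt n)}$ is possible.

### 1.2 Technical Overview

#### 1.2.1 Overview of Theorem 1.1

Write a facet as a linear function $t$ that is positive where it is violated, and let $\sigma^2$ be its second moment under the current distribution. Following [APS26], we guess a Gaussian vector that is correlated with the normal of $t$. We use it to reweight the examples. Averaged over lucky guesses, this reweighting is exactly the *tilt* of the distribution by $e^{\lambda t/\sigma}$. A guess is lucky with probability about $e^{-\lambda\sqrt n}$, so we call $\lambda\sqrt n$ its cost.

If a constant fraction of the mass lies outside a polyhedron, some facet is violated with probability $\Omega(1/k)$. Tilt toward that facet with a polylogarithmic $\lambda$. If the normalizing constant is large, almost all of the tilted mass violates the facet. If it is small, the tilted mass concentrates near the facet, so $\sigma$ shrinks and we try again. The margin allows only logarithmically many such zooms.

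With several polyhedra, a new tilt can undo earlier ones. A tiny group of points far beyond the new facet may take over the distribution, and those points may satisfy the earlier facets. Adapting the restart scheme of [APS26], we count this as progress, because it makes the new facet violated with higher confidence than the facets it displaces. The number of restarts is exponential in $r$.

#### 1.2.2 Overview of Theorem 1.2

Here we use a local search suggested by Bang's solution of the plank problem [Ban51]. We hold at most one facet for each polyhedron. When a polyhedron is undecided, we undo its tilt if it has one, and otherwise give it a new one. Undoing a tilt lowers the overall normalizing constant only slightly, since much of the mass satisfies that facet. Adding a tilt raises it greatly. The search must therefore stop if the normalizing constant is bounded.

For Gaussian data the bound would be $e^{\mathrm{poly}(r,\log k)}$, but distant groups of points can ruin it. Our main technical step, Lemma 3.6, suppresses them. At cost $\tilde O(n^{2/3})$, it splits any distribution into pieces, on most of which $t/\sigma$ has controlled exponential moments.

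Roughly, a distant group appears as a large eigenvalue of the covariance at some intermediate tilt. Fix a parameter $\tau$. If the unit normal has squared projection at least $\tau$ onto the corresponding eigenspace, we guess that eigenspace at cost $1/\tau$ and treat it recursively. This happens at most $1/\tau$ times. Otherwise the group is far away in Euclidean distance, and a noisy observation of the example, at cost $\tau n$, separates it from the rest. Balancing $\tau^{-2}$ against $\tau n$ gives $n^{2/3}$.

## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\log$ for the natural logarithm. We assume $n\ge2$ and $\varepsilon,\delta,\rho\in(0,1/3)$. Running times are in the real-arithmetic model, with exact Gaussian sampling and eigendecomposition. A *quadric* is a set defined by one polynomial inequality of degree at most two.

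### 2.1 PAC Learning

A learner receives independent examples $(x,f(x))$ with $x\sim\mathcal D$. It $(\varepsilon,\delta)$-PAC learns if, with probability $1-\delta$, its hypothesis disagrees with $f$ on mass at most $\varepsilon$. Under *Massart noise*, each label is flipped independently with an unknown probability $\eta(x)\le\eta$, and error is measured against the noisy labels.

By boosting [Sch90, Fre95], a noiseless learner with error $1/4$ for every distribution on a given support yields an $(\varepsilon,\delta)$-learner, with overhead polynomial in $1/\varepsilon$ and $\log(1/\delta)$. We also use uniform convergence.

**Lemma 2.1 ([VC71, BEHW89]).** *Decision lists whose tests are intersections of quadrics, with $N$ quadrics in total, have VC dimension $\mathrm{poly}(n,N)$. Hence, with probability $1-\delta$, a sample of size $\mathrm{poly}(n,N,1/\varepsilon',\log(1/\delta))$ estimates the probabilities of all sets defined by such lists, of their intersections with any one fixed event, and of their errors, to within $\varepsilon'$.*

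### 2.2 Polyhedra

We use the margin notion of [PV26]. After rescaling and appending a constant coordinate, which loses at most a factor of two in $\rho$, it takes the following form.

**Definition 2.2 (Margin).** Examples lie in the unit ball. A *facet* is a function $t(x)=w\cdot x$ with $|w|\le1$, and a polyhedron $P$ is the set where all of its facets are at most $0$. A set of examples has *margin $\rho$* with respect to $P$ if every example outside $P$ has $t(x)\ge\rho$ for some facet $t$ of $P$.

Given $\alpha>0$, a distribution $\nu$ *decides* $P$ if $\nu(P)\le\alpha$ or $\nu(P)\ge1-\alpha$. If $\nu$ decides all $r$ polyhedra, then $f$ is constant outside a set of $\nu$-mass $r\alpha$.

### 2.3 Stochastic Localization

For a finitely supported distribution $\mu$, let $\mu_{\tau,y}(x)\propto\mu(x)e^{y\cdot x-\tau|x|^2/2}$. Let $\Phi(\tau,y)$ be the logarithm of the normalizing constant. Then $\mu_{\tau,y}$ has mean $m(\tau,y)=\nabla\Phi$ and covariance $A(\tau,y)=\nabla^2\Phi$. Differentiating $e^\Phi$ gives
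$$\partial_\tau\Phi+\tfrac12\Delta\Phi+\tfrac12|\nabla\Phi|^2=0.\tag{1}$$
We use the following form of Eldan's process [Eld13].

**Fact 2.3 ([LS01]; see also [EM22]).** *Let $x\sim\mu$ and $Y_\tau=\tau x+B_\tau$, where $B$ is an independent standard Brownian motion. Given the path of $Y$ up to time $\tau$, the law of $x$ is $\mu_{\tau,Y_\tau}$. Moreover $dY_\tau=m(\tau,Y_\tau)\,d\tau+d\tilde B_\tau$, where $\tilde B$ is a standard Brownian motion in the filtration of $Y$.*

## 3 Learning Functions of Polyhedra

### 3.1 A Weak Learning Algorithm

Fix $\alpha\in(0,1/3)$ and put $L=\lceil10\log(nkr/(\rho\alpha))\rceil$. All our theorems follow from one lemma.

**Lemma 3.1.** *For each of*
$$\text{(a)}\ \ c=\sqrt n\,(rL)^{O(r^2)},\qquad\qquad\text{(b)}\ \ c=r^4n^{2/3}L^{O(1)},$$
*there is a randomized algorithm* FindRegion *with the following guarantee. Its input is an unlabeled multiset $S$ with margin $\rho$ with respect to $P_1,\dots,P_r$. In time $\mathrm{poly}(|S|,n,c)$ it lists at most $|S|$ regions, each an intersection of $\mathrm{poly}(c)$ quadrics. With probability at least $e^{-c}/16$, some listed region $X$ satisfies:*

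*(i) $|X\cap S|\ge e^{-c}|S|/64$;*

*(ii) $f$ takes one value on all but a $4r\alpha$ fraction of $X\cap S$.*

*Proof of Theorems 1.1, 1.2 and 1.4.* We cover the sample by regions, as in [DGT19, PV26]. Set $\alpha=\varepsilon/(16r)$, $\gamma=e^{-c}/64$ and $I=\lceil\gamma^{-1}\log(4/\varepsilon)\rceil$. Draw a sample large enough for Lemma 2.1 with $I\cdot\mathrm{poly}(c)$ quadrics, accuracy $\varepsilon'=\varepsilon^2\gamma/32$ and failure probability $\delta/2$. The fixed event is that the label is flipped.

Let $S$ be the uncovered part of the sample. While $S$ is more than an $\varepsilon/4$ fraction of the sample, run FindRegion on it $\lceil16e^c\log(2I/\delta)\rceil$ times. Among the listed regions $X$ with $|X\cap S|\ge\gamma|S|$, choose the region and label with the lowest error rate on $X\cap S$. Append this rule to a decision list and remove $X$ from $S$.

There are at most $I$ iterations. With probability $1-\delta/2$, each lists a region satisfying (i) and (ii). The set $X\cap S$ is cut out of the sample by a decision list and has empirical mass at least $\gamma\varepsilon/4$. So its fraction of flipped labels is at most $\eta+2\varepsilon'/(\gamma\varepsilon/4)=\eta+\varepsilon/4$. By (ii), the chosen rule has error rate at most $\eta+\varepsilon/2$. The final list, with any default label, has empirical error at most $\eta+3\varepsilon/4$ and true error at most $\eta+\varepsilon$.

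This proves Theorem 1.4. For the other two, take $\eta=0$ and $\varepsilon=1/4$, and boost. ∎

### 3.2 Guided Reweighting

FindRegion maintains a distribution $\nu$ on $S$, initially the uniform distribution $\mathcal U$. At each step it draws a value $z$ from a *default* law, such as a standard Gaussian or the uniform law on a finite menu. It changes $\nu$ in only two ways, each using a matrix $T$ computed from its history.

- **Cut.** Depending on a bit $z$, condition $\nu$ on $|Tx|\le1$ or on $|Tx|>1$.
- **Gaussian update.** For $z\sim N(0,I)$, multiply $\nu(x)$ by $e^{z\cdot Tx-|Tx|^2/2}$ and renormalize.

It halts if the support becomes empty or it exceeds the step bounds proved below. At the end it lists the superlevel sets of the product of all its weights, one for each positive value taken on $S$. Each is an intersection of quadrics.

For the analysis we introduce a *guide*, who knows the polyhedra and replaces the default laws by other laws. Consider a block of steps that starts at $\nu$, has outcome $z$, and ends at $\nu_z$. The guide specifies a joint law of $(x,z)$ under which $x$ given $z$ has law $\nu_z$. Let $\varphi(x,z)$ be its density with respect to the product of $\nu$ and the default law. The block has *cost* $c$ if $\mathbb E_z\,\varphi(x,z)^2\le e^c$ for every $x$ in the support of $\nu$, where $z$ has its default law.

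The product of these densities defines a law $Q$ on pairs consisting of a point and a complete run. Under $Q$, the point given the run is distributed as the final $\nu$. Below we describe guided runs. The algorithm itself is the same procedure with every choice of the guide replaced by a default draw.

**Lemma 3.2.** *Suppose the costs along every guided run sum to at most $c$, and with $Q$-probability at least $1/2$ the final $\nu$ decides every polyhedron. Then the conclusion of Lemma 3.1 holds.*

*Proof.* Write the density of $Q$ as $q(z)\psi_z(x)$, where $z$ is the run and $\psi_z=d\nu_z/d\mathcal U$. Integrating out the blocks in reverse order, for each fixed $x$, gives $\mathbb E[q^2\|\psi_z\|^2]\le e^c$. Here the norm is that of $L^2(\mathcal U)$, so it is at least $1$.

Since $\mathbb E[q\|\psi_z\|]\le e^{c/2}$, we have $Q(\|\psi_z\|>4e^{c/2})\le1/4$. So the runs that decide every polyhedron and have $\|\psi_z\|\le4e^{c/2}$ have $Q$-probability at least $1/4$. By Cauchy–Schwarz their default probability is at least $e^{-c}/16$.

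Fix such a run. The distribution $\nu_z$ is a mixture of the uniform distributions on the sets $\{\psi_z>y\}$, with weights $\mathcal U(\psi_z>y)\,dy$. The sets violating (i) are nested, so their total weight is at most the $\nu_z$-mass of the largest. This is at most $\|\psi_z\|\sqrt{e^{-c}/64}\le1/2$. By Markov's inequality, the sets violating (ii) have weight at most $1/4$. Some set therefore satisfies both. ∎

The guide uses three operations.

**Splits.** In a *split*, the guide draws $x\sim\nu$ and generates $z$ from $x$. Then $\mathbb E_z\varphi(x,z)=1$ for each $x$, and we call $\varphi$ a *channel factor*. The pieces $\nu_z$ average to $\nu$. A cut that reports the side of $x$ costs $\log2$. A Gaussian update with $z\sim N(Tx,I)$ costs $\max|Tx|^2$.

Advice that does not depend on $x$ is also a split. Conditioning such advice on an event of default probability $\pi$ costs $\log(1/\pi)$. All branching instructions below are given this way, at cost $O(L)$ per round.

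**Tilts.** A linear function $\ell$ has *size* $c$ if, on the support of $\nu$, we have $\ell(x)=u\cdot Tx$ with $|u|^2\le c$ and $|Tx|^2\le c$, where $T$ is known to the procedure. The vector $u$ need not be known. Sizes remain valid later in the run, since the support only shrinks. They add under sums, by stacking the matrices. Let $\nu^\ell=e^\ell\nu/Z$, where $Z=\mathbb E_\nu e^\ell$.

**Lemma 3.3.** *If $\ell$ has size $c$, there is a guided Gaussian update of cost $8c$ whose pieces average to $\nu^\ell$. Its density is $e^{\ell(x)}/Z$ times a channel factor.*

*Proof.* The guide draws $x\sim\nu^\ell$ and $z\sim N(Tx+u,I)$. The density is
$$\frac{e^{u\cdot Tx}}{Z}\,e^{z\cdot(Tx+u)-|Tx+u|^2/2}=e^{z\cdot Tx-|Tx|^2/2}\cdot\frac{e^{z\cdot u-|u|^2/2}}{Z}.$$
The last factor does not depend on $x$, so $x$ given $z$ has the law that the procedure computes. Since $|\ell|\le c$, we have $e^\ell/Z\le e^{2c}$. The channel factor has second moment $e^{|Tx+u|^2}\le e^{4c}$. ∎

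We call this operation *tilting by $\ell$*.

**Selections.** After a split or a tilt, the guide may condition on a set $E$ of outcomes. This multiplies the density by $\mathbf 1_E/\Pr[E]$ and adds $2\log(1/\Pr[E])$ to the cost. The factors $\mathbf 1_E/\Pr[E]$ and $e^\ell/Z$ are called *steering factors*.

Selections are made relative to a facet $t$, for which we track
$$p=\nu(t\ge\rho),\qquad\sigma^2=\mathbb E_\nu t^2,\qquad\Psi=\sigma^2/p^2.$$

**Lemma 3.4.** *Let random pieces $\nu_z$ average to $\nu$, with $p>0$. Suppose pieces of total probability at most $1/100$ are marked as failures, and fix at most $r$ protected sets $X_i$. With probability at least $p/2$, all of the following hold:*

*(i) $p_z\ge p/10$ and $\Psi_z\le100\Psi$;*

*(ii) if $z$ is a failure, then $\Psi_z\le\Psi/2$;*

*(iii) $\nu_z(X_i)\le(10r/p)\,\nu(X_i)$ for every $i$.*

*Proof.* Reweight the law of $z$ by $p_z/p$. Under the new law, each of these events has probability at most $1/10$:

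- $p_z<p/10$;
- $\sigma_z^2/p_z>10\sigma^2/p$;
- $\nu_z(X_i)/p_z>10r\,\nu(X_i)/p$ for some $i$.

The first bound is immediate, and the others are Markov's inequality. The event that $z$ is a failure with $p_z<20p$ has probability at most $1/5$. Outside these four events, (i)–(iii) hold. Since $p_z/p\le1/p$, an event of reweighted probability $1/2$ has original probability at least $p/2$. ∎

To *select* will mean to condition on (i)–(iii).

### 3.3 Zooming in on a Facet

Suppose $\nu$ does not decide a polyhedron $P$. By the margin, $P$ has a facet $t$ with $p\ge\alpha/k$. The guide fixes one and starts a *phase*, which consists of rounds.

At the start of each round, put $s=t/\sigma$. Let $W$ be the inverse square root of $\mathbb E_\nu xx^\top$ on its range. On the support, $s(x)=u\cdot Wx$ for a unit vector $u$, and $\mathbb E_\nu|Wx|^2\le n$.

A *preparation of radius $\varrho$* is a split that fails with probability at most $1/100$ and otherwise leaves $|Wx|\le\varrho$ on the support. For example, a single cut is a preparation of radius $10\sqrt n$. After a successful preparation, $\lambda s$ has size $\lambda\varrho$, using $T=\sqrt{\lambda/\varrho}\,W$.

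Given $G\ge L$ and $\lambda\ge1000G$, a round is as follows.

1. Run a preparation and select. If the piece is a failure, the round ends.
2. For the resulting $\nu$, let $K(\theta)=\log\mathbb E_\nu e^{\theta s}$. If $K(\lambda)<G$, tilt by $\lambda s/2$ and select.
3. Otherwise, end the phase with a *final tilt*, specified later.

A round is *idle* if it ends in step 1 or 2.

**Lemma 3.5.** *A phase has at most $L$ rounds, and $p\ge10re^{-L}$ throughout it. Consequently:*

*(i) every selection has steering factor at most $e^L$, and multiplies the mass of each protected set by at most $e^L$;*

*(ii) every tilt by a positive multiple of $t$ has $Z\ge e^{-L}$.*

*Proof.* We claim that every idle round halves $\Psi$. Initially $\Psi\le(k/\alpha)^2$. Since $\sigma^2\ge\rho^2p$, we always have $\Psi\ge\rho^2/p\ge\rho^2$. So the claim allows fewer than $L$ idle rounds.

Assume the claim for earlier rounds. Then the current round starts with $p\ge(\rho\alpha/k)^2$. Step 1 reduces $p$ by a factor of at most $10$. A tilt by a positive multiple of $t$ cannot reduce $p$, since both the weight and the event $t\ge\rho$ are increasing in $t$. A further selection loses at most another factor of $10$. The bound on $p$ now follows from the choice of $L$. Part (i) follows from Lemma 3.4, and part (ii) holds because $Z\ge p$.

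If the round ends in step 1, the claim is Lemma 3.4(ii). Suppose it ends in step 2, and put $\ell=\lambda s/2$. Then
$$\mathbb E_{\nu^\ell}e^{|\ell|}\le(e^{K(\lambda)}+1)/Z\le2e^G/p\le e^{2G}.$$
The function $(1+\log y)^2$ is concave for $y\ge1$, so $\mathbb E_{\nu^\ell}\ell^2\le(2G+1)^2\le9G^2$. Thus $\mathbb E_{\nu^\ell}t^2$ is at most $36G^2/\lambda^2$ times its value at the start of the round. The loss in $p$ during step 1 and the last selection each multiply $\Psi$ by at most $100$. In total, $\Psi$ is multiplied by at most $360000\,G^2/\lambda^2<1/2$. ∎

### 3.4 Proof of Lemma 3.1(a)

Use the one-cut preparation. For a round budget $N$ to be chosen, set
$$G=16NL,\qquad\beta=12N,\qquad\lambda_i=1000\,G\beta^{r-i}\quad(1\le i\le r).$$
The guide keeps a stack of facets $t_1,\dots,t_j$ from distinct polyhedra, with *levels* $M_1,\dots,M_j\ge G$. Every selection protects the sets $\{t_i\le0\}$.

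While some polyhedron is undecided, run a phase for it with $\lambda=\lambda_{j+1}$, adding the following test before step 2. Put $M_{j+1}=G/2$, and look for the least $i\le j+1$ with $K(\lambda_i)\ge2M_i$. If there is none, then $K(\lambda)<G$ and the round is idle. Otherwise:

- discard the stack entries in positions $i$ and later;
- push the current facet into position $i$, with level $K(\lambda_i)$;
- tilt by $\lambda_is$, select, and end the phase.

We first show that during the first $N$ rounds, every stack entry satisfies
$$\nu(t_i\le0)\le e^{-M_i/2}\le\alpha.\tag{2}$$
When $t_i$ is pushed, the tilt has normalizer $e^{M_i}$ and weight at most $1$ on $X=\{t_i\le0\}$. After the selection, $\nu(X)\le e^{-M_i+L}$.

Consider a later round that $t_i$ survives. If it contains a tilt, that tilt is by $\theta s$ with $\beta\theta\le\lambda_i$, and $K(\lambda_i)<2M_i$. Since $K$ is convex and $K(0)=0$, we get $K(\beta\theta)\le2M_i$. Hölder's inequality and Lemma 3.5 give
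$$\nu^{\theta s}(X)\le\nu(X)^{1-1/\beta}\,e^{2M_i/\beta+L}.$$
Including the two selections, a bound $\nu(X)\le e^{-y}$ with $0\le y\le M_i$ therefore weakens to $e^{-y+3M_i/\beta+3L}$. Over $N$ rounds, the total loss in the exponent is at most $L+M_i/4+3NL\le M_i/2$. This proves (2).

By (2), the polyhedra on the stack are decided. So a phase always concerns a polyhedron that is not on the stack, and starts with $j<r$.

It remains to count phases. Since $|s|\le10\sqrt n$, every level lies in $[G,10\lambda_1\sqrt n]$. Each push strictly increases the length-$r$ vector
$$(\lfloor\log_2M_1\rfloor,\dots,\lfloor\log_2M_j\rfloor,0,\dots,0)$$
in lexicographic order. Hence there are at most $L\,(1+\log_2(10\lambda_1\sqrt n))^r$ rounds. For $N=(rL)^{Cr}$, this is at most $L\cdot O(Cr^3L)^r$, which is less than $N$ for a large constant $C$.

Every guided run thus ends within the budget, with all polyhedra decided. Its cost is $N\cdot O(\lambda_1\sqrt n+L)=\sqrt n\,(rL)^{O(r^2)}$, and Lemma 3.2 applies. ∎

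### 3.5 Proof of Lemma 3.1(b)

We now need a stronger preparation, which we construct in Section 3.6.

**Lemma 3.6.** *For every $b\ge1$, there is a preparation of radius $O(\sqrt{n\log n})$ and cost $b^2n^{2/3}\,\mathrm{polylog}(bn)$ whose successful pieces satisfy*
$$\mathbb E_{\nu_z}e^{b|s|}\le e^\Lambda,\qquad\text{where }\Lambda=O(b^2\log^4n).$$

Set $G=5L^2$, $\lambda=1000G$, $a=rL$ and $b=3a\lambda$, and use this preparation. Let $N=\lceil8(a+\Lambda)\rceil$. Initially no polyhedron is *held*. While some polyhedron $P$ is undecided, do the following.

- If $P$ is not held, run a phase for it. The final tilt is by $\lambda s$, with no selection. Mark $P$ as held, and let $\ell_P$ be the sum of the tilts in this phase.
- If $P$ is held, *release* it: tilt by $-\ell_P$ and remove the mark.

Give up upon completing $N$ phases.

There are at most $NL$ rounds and $N$ releases. Each $\ell_P$ has size $O(L\lambda\sqrt{n\log n})$. Since $b=O(rL^3)$ and $N=r^2L^{O(1)}$, the total cost is $r^4n^{2/3}L^{O(1)}$. By Lemma 3.2, it suffices to show that the guided run gives up with probability at most $1/2$.

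**The steering factors.** Let $D$ be the product of all steering factors. Then $Q=D\cdot Q_0$, where $Q_0$ is defined by the channel factors alone, restricted to the runs that the guide allows. The measure $Q_0$ has total mass at most $1$, so
$$Q(D\le e^{-N/2})\le e^{-N/2}\le1/4.\tag{3}$$

Each steering factor is a scalar, multiplied by $e^{\ell(x)}$ in the case of a tilt. By Lemma 3.5, the scalars in a phase multiply to at most $e^{3L^2-G}$, because the final tilt has $Z\ge e^G$. For a release, $\ell_P$ is a positive multiple of a facet of $P$, so $e^{-\ell_P}\ge1$ on $P$. As $P$ is undecided, $Z\ge\nu(P)\ge\alpha\ge e^{-L}$. A phase and its release therefore contribute a scalar of at most $e^{3L^2+L-G}\le e^{-1}$.

Let $\ell_1,\ell_2,\dots$ be the tilts made inside phases. There are at most $NL$ of them. Put $U=\max_i|\ell_i(x)|$. Call a tilt *active* from when it is made until its polyhedron is released. At any time at most $a$ tilts are active, and the others have been cancelled exactly. So on a run that gives up,
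$$\log D\le aU-N.\tag{4}$$

**Bounding $U$.** Fix $i$. Let $D_i$ be the product of the steering factors from the tilt $\ell_i$ onward. Then $Q=D_i\cdot Q_i$ on runs where this tilt occurs. Here $Q_i$ follows the guide until just before $\ell_i$ and uses only channel factors afterwards.

Just before $\ell_i$, the law of $x$ given the history is a successful piece from Lemma 3.6. Also $3a|\ell_i|\le b|s|$. Integrating out the later channel factors gives
$$\int e^{3a|\ell_i(x)|}\,dQ_i\le e^\Lambda.$$

The part of $\log D_i$ that depends on $x$ is the sum of the tilts active at the end, minus the sum of those active just before $\ell_i$. This is at most $2aU$. The scalars from the current and later phases, with their releases, multiply to at most $1$. At most $r$ earlier phases are released later, contributing at most $e^{rL}=e^a$. Hence $\log D_i\le2aU+a$.

Let $y=N/(2a)$. On the event $|\ell_i(x)|=U\ge y$, we have $D_i\le e^{a-ay}e^{3a|\ell_i(x)|}$. Summing over $i$,
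$$Q(U\ge y)\le NL\,e^{a+\Lambda-N/2}\le N^2e^{-3N/8}\le1/4.$$
If the run gives up and $U<y$, then (4) gives $D\le e^{-N/2}$. Together with (3), this shows that the run gives up with probability at most $1/2$. ∎

### 3.6 Proof of Lemma 3.6

Set
$$h=\lfloor\log_2n\rfloor+1,\quad H=600h,\quad\kappa=bh,\quad R=28H^2\kappa,$$
$$\tau_0=\kappa^2n^{-1/3},\qquad\xi=\frac{\tau_0}{2000H^2\kappa^3R}.$$

For now, let $\mu$ be a finitely supported distribution on a Euclidean space of dimension $d\le n$, with $|x|^2\le Hd$ on its support. An *observation* is a pair $(\tau,Y_\tau)$, where $Y$ is the process of Fact 2.3 and $\tau$ is independent and uniform on $[\tau_0,2\tau_0]$.

Let $V_j(\tau,y)$ be the span of the eigenvectors of $A(\tau,y)$ with eigenvalue at least $2^j$. We say that $(\tau,y)$ *reveals* a vector $v$ if, for some integer $j\ge0$,
$$|\Pi_{V_j(\tau,y)}v|^2\ge\max(2H/2^j,\ \xi).$$
Let $\Theta$ be the set of multiples of $1/(2\sqrt{Hn})$ in $[-\kappa,\kappa]$. We call $v$ *tame* if, with probability at least $1-1/H$ over an observation, none of the pairs $(\tau,Y_\tau+\theta v)$ with $\theta\in\Theta$ reveals $v$.

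We first show that removing a cheaply described subspace makes any vector tame.

**Lemma 3.7.** *Suppose the procedure knows $\mu$, and let $|u|\le1$. Advice that is independent of $x$, and has cost $\kappa^2n^{2/3}\,\mathrm{polylog}(bn)$, lets it find a subspace $F$ with $\dim F\le d/2$ such that $u-\Pi_Fu$ is tame.*

*Proof.* Start with $F=\{0\}$, and suppose $v=u-\Pi_Fu$ is not tame. Then for some $\theta\in\Theta$, the pair $(\tau,Y_\tau+\theta v)$ reveals $v$ with probability at least $1/(H|\Theta|)$.

Shifting the Gaussian noise in $Y_\tau$ by $\theta v$ is a change of measure whose density has second moment at most $e^{\kappa^2/\tau_0}=e^{n^{1/3}}$. By Cauchy–Schwarz, an unshifted observation reveals $v$ with probability at least $(H|\Theta|)^{-2}e^{-n^{1/3}}$.

The procedure simulates an observation, using its own independent draw from $\mu$, and leaves $\nu$ unchanged. The guide conditions this observation on revealing $v$, and names $j$. This costs $n^{1/3}+O(\log(bn))$. The procedure then replaces $F$ by $F+V_j$.

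Let $\omega=|\Pi_{V_j}v|^2$. The step reduces $|v|^2$ by at least $\omega$. Since $\operatorname{tr}A\le Hd$, it increases $\dim F$ by at most $Hd/2^j\le\omega d/2$. The values of $\omega$ sum to at most $1$, so $\dim F\le d/2$ throughout. Each is at least $\xi$, so the search stops within $1/\xi=O(H^4\kappa^2n^{1/3})$ steps. ∎

Next we show that one observation controls the tails in a tame direction.

**Lemma 3.8.** *Let $v$ be tame, with $|v|\le1$ and $\mathbb E_\mu(v\cdot x)^2\le2$. With probability at least $1-4/H$ over an observation,*
$$\mathbb E_{\mu_{\tau,Y_\tau}}e^{\kappa|v\cdot x|}\le e^{3\kappa R}.$$

*Proof.* Write $m_\theta=m(\tau,Y_\tau+\theta v)$ and $A_\theta=A(\tau,Y_\tau+\theta v)$. Put $\zeta_\theta=v\cdot(m_\theta-m_0)$, so that $\partial_\theta\zeta_\theta=v^\top A_\theta v\ge0$. Our aim is to show that usually $\zeta_\kappa<R$.

*Step 1: an energy bound.* Fix $\theta\in[0,\kappa]$, and let $\tau$ run over $[0,2\tau_0]$. We claim that
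$$J:=\mathbb E\int\mathbf 1[\zeta_\theta<R]\,|A_\theta v|^2\,d\tau\le108\,\kappa R^3.\tag{5}$$
By Itô's formula, Fact 2.3 and the gradient of (1),
$$dm_\theta=-A_\theta(m_\theta-m_0)\,d\tau+A_\theta\,d\tilde B.$$
All stochastic integrands in this proof are bounded, because $\mu$ has finite support. Taking $\theta=0$ shows that $v\cdot m_0$ is a martingale. It is a conditional expectation of $v\cdot x$, so
$$\mathbb E\int|A_0v|^2\,d\tau\le2.\tag{6}$$

Let $\Gamma=\Phi(\tau,Y_\tau+\theta v)-\Phi(\tau,Y_\tau)-\theta\,v\cdot m_0$. By convexity, $0\le\Gamma\le\theta\zeta_\theta$. By (1), the drift of $\Phi(\tau,Y_\tau+\theta v)$ is $m_\theta\cdot m_0-|m_\theta|^2/2$. Hence the drift of $\Gamma$ is $-|m_\theta-m_0|^2/2$.

Apply Itô's formula to $1-e^{-\Gamma/(\kappa R)}$. This is a concave increasing function of $\Gamma$ with values in $[0,1]$. Its derivative is at least $1/(e\kappa R)$ when $\zeta_\theta<R$. Therefore
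$$\mathbb E\int\mathbf 1[\zeta_\theta<R]\,|m_\theta-m_0|^2\,d\tau\le2e\kappa R\le6\kappa R.\tag{7}$$

Finally, we have
$$d\zeta_\theta=-(A_\theta v)\cdot(m_\theta-m_0)\,d\tau+(A_\theta v-A_0v)\cdot d\tilde B.$$
Apply Itô's formula to $\max(R-\zeta_\theta,0)^2$, which is valid because this function has a Lipschitz derivative. As $\zeta_\theta\ge0$, the function is at most $R^2$, and its derivative has magnitude at most $2R\,\mathbf 1[\zeta_\theta<R]$. Cauchy–Schwarz and (7) give
$$\mathbb E\int\mathbf 1[\zeta_\theta<R]\,|A_\theta v-A_0v|^2\,d\tau\le R^2+2R\sqrt{6\kappa RJ}.$$
Combining this with (6),
$$J\le2R^2+4+\sqrt{96\kappa R^3J}\le2R^2+4+48\kappa R^3+J/2.$$
This proves (5).

*Step 2: using tameness.* Fix an observation for which no grid point reveals $v$. At a grid point, let $j_1$ be the least $j$ with $2H/2^j\le\xi$. Write $v=v_1+v_2$, where $v_2=\Pi_{V_{j_1}}v$. Then $|v_2|^2<\xi$.

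Eigenvalues below $1$ contribute at most $1$ to $v_1^\top Av_1$. For $j<j_1$, eigenvalues in $[2^j,2^{j+1})$ contribute at most $4H$. No eigenvalue exceeds $Hn$, so at most $H$ such ranges occur. Thus $v_1^\top Av_1\le5H^2$.

Every $\theta\in[-\kappa,\kappa]$ is within $1/(2\sqrt{Hn})$ of a grid point. The two corresponding distributions have density ratio at most $e$, so their variances are within a factor of $e$. Hence $v_1^\top A_\theta v_1\le14H^2$ for the decomposition at that grid point. Using $v_1^\top A_\theta v\le(v_1^\top A_\theta v_1+v^\top A_\theta v)/2$, we obtain
$$v^\top A_\theta v\le14H^2+2\sqrt\xi\,|A_\theta v|.$$

Suppose $\zeta_\kappa\ge R$. Integrate this inequality up to the first $\theta$ with $\zeta_\theta=R$. Since $14H^2\kappa=R/2$, we get
$$\int_0^\kappa\mathbf 1[\zeta_\theta<R]\,|A_\theta v|\,d\theta\ge\frac{R}{4\sqrt\xi}.$$
By (5), the left side has expectation at most $\kappa\sqrt{108\kappa R^3/\tau_0}$ over an observation. By Markov's inequality, the displayed event has probability at most $4\sqrt{108\,\xi\kappa^3R/\tau_0}\le1/H$.

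*Step 3: conclusion.* The same argument applies to $-v$. Also $|v\cdot m_0|\le\sqrt{2H}\le R$, except with probability $1/H$. So with probability at least $1-4/H$, we have $|v\cdot m_\theta|\le2R$ for all $|\theta|\le\kappa$. Since $v\cdot m_\theta$ is the derivative in $\theta$ of $\log\mathbb E_{\mu_{\tau,Y_\tau}}e^{\theta v\cdot x}$, the expectation in the lemma is then at most $2e^{2\kappa R}\le e^{3\kappa R}$. ∎

*Proof of Lemma 3.6.* Work in the coordinates $Wx$, on the span $E_0$ of the support. There $\mathbb E_\nu xx^\top=I$ and $s=u\cdot x$ with $|u|=1$.

We build subspaces $E_0\supseteq E_1\supseteq\cdots$. Given $E_i$, let $\Omega_i$ be the event $|\Pi_{E_i}x|^2\le H\dim E_i$. It has probability at least $1-1/H$. Let $\mu_i$ be the law of $\Pi_{E_i}x$ conditioned on $\Omega_i$. Apply Lemma 3.7 to $\mu_i$ and $\Pi_{E_i}u$, and call the resulting subspace $E_{i+1}$.

The dimensions halve, so $E_h=\{0\}$. Thus $u=\sum_{i<h}u_i$, where $u_i=\Pi_{E_i}u-\Pi_{E_{i+1}}u$ is tame for $\mu_i$. Moreover $|u_i|\le1$ and $\mathbb E_{\mu_i}(u_i\cdot x)^2\le2$. All advice so far is independent of $x$, and we now fix it.

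Next, cuts report whether $x$ lies in each $\Omega_i$. If it lies in all of them, then for each $i$ the procedure draws $\tau_i$ uniformly from $[\tau_0,2\tau_0]$. It makes a Gaussian update with $T=\sqrt{\tau_i}\,\Pi_{E_i}$, for which the guide draws $z_i\sim N(Tx,I)$. Each update costs at most $2\tau_0Hn$. Together with Lemma 3.7, this gives the claimed cost. The event $\Omega_0$ gives the claimed radius.

For the analysis, imagine that every pair $(\tau_i,z_i)$ is generated regardless of the cuts. Conditioned on $\Omega_i$ alone, $(\tau_i,\sqrt{\tau_i}z_i)$ is an observation for $\mu_i$. Let $C_i$ be the event that $\Omega_i$ holds and this observation satisfies the bound of Lemma 3.8. Then $C_i$ is determined by the outcome $z$, has probability at least $1-5/H$, and satisfies
$$\mathbb E\big[\mathbf 1_{C_i}e^{\kappa|u_i\cdot x|}\big]\le e^{3\kappa R}.$$

Declare success if, for every $i$, the event $C_i$ holds and $\mathbb E_{\nu_z}e^{\kappa|u_i\cdot x|}\le He^{3\kappa R}$. By Markov's inequality, the failure probability is at most $6h/H=1/100$. On success, convexity gives
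$$\mathbb E_{\nu_z}e^{b|s|}\le\frac1h\sum_{i<h}\mathbb E_{\nu_z}e^{\kappa|u_i\cdot x|}\le He^{3\kappa R}=e^{O(b^2\log^4n)}.\qquad∎$$

## A SQ Lower Bounds for Functions of Polyhedra

We record that an exponent polynomial in $r$ is unavoidable for SQ algorithms, even ones that know the distribution of the examples. The proof takes $r$ copies of the construction in [Tie24] and [PV26, Appendix A].

**Theorem A.1.** *For $1\le r\le n$, any SQ algorithm that learns Boolean functions of $r$ polyhedra, each with $O(\sqrt n)$ facets and margin $1/\mathrm{poly}(n)$, needs $2^{\Omega(\sqrt{rn})}$ queries or tolerance $2^{-\Omega(\sqrt{rn})}$.*

*Proof.* Let $m=\lfloor\sqrt{n/r}\rfloor$. Draw $r$ independent uniform blocks $y\in\{0,1\}^m$. The example lists the products $y_iy_j$ within each block, padded with zeros to $n$ coordinates.

For a block $y$ and a set $B\subseteq[m]$, consider the inequalities
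$$\Big(\sum_{i\in B}y_i-2j\Big)^2\ge\frac12,\qquad0\le j\le m/2.$$
They are linear in the example, since $y_i=y_i^2$. They all hold exactly when $\sum_{i\in B}y_i$ is odd. Their coefficients are bounded by $\mathrm{poly}(n)$, and any violation is by $1/2$. So they define a polyhedron with margin $1/\mathrm{poly}(n)$.

Taking the XOR of one such polyhedron per block gives all $2^{rm}$ parities of the underlying bits, and these are pairwise orthogonal. By [BFJ+94], learning a class with $M$ pairwise orthogonal functions requires $M^{\Omega(1)}$ queries or tolerance $M^{-\Omega(1)}$. Since $rm\ge\sqrt{rn}/2$, the theorem follows. ∎
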